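# The Output Complexity of Uncovered Regions at the Worst Radius and at a Typical Radius

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A query point is *uncovered* when fewer than $k$ of the $n$ tuples of a dataset lie within distance $\rho$ of it. In this paper, we ask how complex the uncovered region can be, and how much of that complexity requires a finely tuned $\rho$. We consider datasets in general position in a fixed dimension $d\ge2$, with $n$ at least a large constant times $k$.

At the worst radius, the maximum number of bounded components (holes) is $\Theta(n^{\lceil d/2\rceil}k^{\lfloor d/2\rfloor})$. When we average over $\rho\in[\rho_0,2\rho_0]$, the maximum number of corners of the border equals, up to a constant factor, the maximum size of a $k$-level of $n$ hyperplanes. The maximum average number of holes is $\Theta(n)$ for $d=2$ and $\Theta(nk)$ for $d=3$. In contrast, for $k=1$ and $d\ge9$, we construct a dataset with $\Omega((n/\log^2 n)^{\lceil d/2\rceil-3})$ holes at *every* radius in such a range.

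## KEYWORDS

Data Coverage; Lower Bounds; Unions of Balls; $k$-Sets; Voronoi Diagrams

## 1 INTRODUCTION

A prediction deserves less trust when few training examples resemble the query. Asudeh, Shahbazi, Jin, and Jagadish [3] therefore propose to annotate a dataset with its *uncovered region*, the set of points that have fewer than $k$ tuples within distance $\rho$. The size of an exact annotation is governed by the border of this region and by the number of its components.

In the plane, they bound this output complexity by $O(k^2(n-k))$. In higher dimensions, their analysis rests on a count of Voronoi cells, taken to be $O(n^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil})$. They regard that analysis as pessimistic, and their experiments indicate much simpler regions, whose complexity varies with $\rho$.

The role of $\rho$ suggests where an improvement could come from. In [3], the radius is set by a rule of thumb, so it has no reason to coincide with any special distance in the data. The known bad examples for congruent balls [4, 11] depend on exactly such a coincidence. Moreover, only linearly many holes of a union of balls can survive a fixed relative change of the radius [10]. One might hope that the region is simple for most radii, whatever the data. We determine how far this is true.

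**Summary of contributions.** With the assumptions and definitions of § 2, our results are the following.

- We construct datasets with $\Omega(n^{\lceil d/2\rceil}k^{\lfloor d/2\rfloor})$ holes at one radius. This matches the standard upper bound and extends the case $k=1$, due to Edelsbrunner and Pach [11]. (§ 3)
- We show that bounding the border at a typical radius is equivalent to the $k$-set problem. Every dataset has $O(\Lambda_d(n,k))$ corners on average over the radius, where $\Lambda_d$ is the maximum size of a $k$-level. Some dataset has $\Lambda_d(n,k)$ corners at every radius in the range. In the plane, the bound of [3] thus improves to $O(nk^{1/3})$ on average, but not below $ne^{\Omega(\sqrt{\log k})}$. In $\mathbb R^3$, a union of $n$ congruent balls has $O(n)$ corners on average. (§ 4)
- For $d\le3$, we prove that the average number of holes is $O(nk^{d-2})$, and we attain this bound at every radius in the range. (§ 5)
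- For $k=1$ and $d\ge9$, we construct a dataset whose short-lived holes keep replacing one another as $\rho$ grows. No radius in the range improves on the worst case by more than a factor $n^3\log^{O(1)}n$. On the other hand, averaging always saves a factor $n$. (§ 6)

## 2 PROBLEM DEFINITION

### 2.1 Data Model

A dataset $\mathcal D$ consists of $n$ tuples in $\mathbb R^d$. The dimension $d\ge2$ is fixed, and all constants depend only on $d$. We assume $n\ge Ck$ for a sufficiently large constant $C$. We also assume *general position*: no $d+1$ tuples lie on a hyperplane and no $d+2$ lie on a sphere.

Scaling the data and the radius together changes nothing, so every construction below can be placed in $[0,1]^d$.

### 2.2 Coverage Model

Let $r_k(q)$ be the Euclidean distance from $q$ to its $k$-th nearest tuple. The uncovered region is the open set $\mathcal U_\rho=\{q\in\mathbb R^d: r_k(q)>\rho\}$.

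**Definition 1 (Corners and Holes).** *A corner is a point of $\partial\mathcal U_\rho$ at distance exactly $\rho$ from at least $d$ tuples. A hole is a bounded component of $\mathcal U_\rho$. Their numbers are $\mathrm{cor}(\rho)$ and $\mathrm{hol}(\rho)$.*

A point outside the convex hull of $\mathcal D$ can move to infinity while receding from every tuple. Hence holes lie in the hull, and restricting queries to the unit cube, as in [3], does not affect them. We do not count corners created by the faces of the cube.

A radius is *regular* if it is not the circumradius of any set of at most $d+1$ tuples. All but finitely many radii are regular. At a regular radius, the vectors from any point to the tuples at distance exactly $\rho$ from it are linearly independent. In the plane, the number of border arcs then lies between $\mathrm{cor}(\rho)$ and $\mathrm{cor}(\rho)+n$.

We certify holes as follows.

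**Definition 2 (Peak).** *A peak is a compact set $Z$ with an interior point $x$. Its height is $r_k(x)$, and its depth is $r_k(x)-\max_{\partial Z}r_k$.*

A peak of height $h$ and depth at least $\delta$ contains a hole whenever $h-\delta<\rho<h$. Strict inequalities of this kind survive a small perturbation of the data and the addition of distant tuples. Our constructions may therefore be degenerate and may use fewer than $n$ tuples.

### 2.3 Problem Formulation

**Problem 1 (Worst Radius).** *Given $n$ and $k$, find the maximum of $\mathrm{cor}(\rho)$ and of $\mathrm{hol}(\rho)$ over all datasets and regular radii.*

**Problem 2 (Typical Radius).** *Given $n$ and $k$, find the maximum, over all datasets and all $\rho_0$, of the averages $\overline{\mathrm{cor}}$ and $\overline{\mathrm{hol}}$ over $\rho\in[\rho_0,2\rho_0]$.*

We normalize $\rho_0=1$. By Markov's inequality, an upper bound for Problem 2 holds for most radii, up to a constant factor. Our lower bounds for Problem 2 hold at every radius in $[1,2]$.

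## 3 THE WORST RADIUS

### 3.1 Charging Holes to Corners

Fix a regular radius. Call a corner $x$ *outer* if exactly $k-1$ tuples are at distance less than $\rho$ from it. Let $S$ be the set of $d$ tuples at distance exactly $\rho$. Let $\omega(x)$ be the fraction of directions that lie in the cone spanned by $\{t-x:t\in S\}$.

**Lemma 1.** *At a regular radius, $\mathrm{hol}(\rho)\le\sum_x\omega(x)$, where $x$ ranges over the outer corners.*

*Proof.* Take a hole $H$ and a direction $u$, and let $x$ maximize $\langle u,\cdot\rangle$ over the closure of $H$. Let $S$ be the set of tuples at distance exactly $\rho$ from $x$, and let $j\le k-1$ be the number of closer tuples.

The distances to the tuples of $S$ extend to a coordinate system near $x$. In a small coordinate cube, membership in $\mathcal U_\rho$ depends only on these distances and is preserved when they increase. So the uncovered part of the cube is connected. It lies in $H$, and $x$ borders no other hole.

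Suppose that $|S|<d$ or $j\le k-2$. In the first case put $S'=S$, and otherwise obtain $S'$ by deleting one tuple from $S$. Choose $w\neq0$ orthogonal to all $t-x$ with $t\in S'$, and with $\langle u,w\rangle\ge0$. For small $\epsilon>0$, the point $x+\epsilon w$ is farther than $\rho$ from every tuple of $S'$, so it is uncovered. It therefore lies in the open set $H$, contradicting the choice of $x$. Hence $x$ is an outer corner.

Every $w\ne0$ with $\langle w,t-x\rangle\le0$ for all $t\in S$ leads into $H$, and so has $\langle u,w\rangle\le0$. By Farkas' lemma, $u$ lies in the cone at $x$. Each direction thus lies in at least $\mathrm{hol}(\rho)$ cones. Averaging over $u$ proves the lemma. □

### 3.2 A Tight Bound

**Theorem 2.** *Both maxima in Problem 1 are $\Theta(n^{\lceil d/2\rceil}k^{\lfloor d/2\rfloor})$.*

*Proof.* The upper bound is standard. The Voronoi diagram of $s$ points has $O(s^{\lceil d/2\rceil})$ faces [12], and each edge carries at most two corners of the union of their balls. By the Clarkson–Shor technique [6, 15], $O(k^d(n/k)^{\lceil d/2\rceil})$ points lie on $d$ spheres and strictly inside fewer than $k$ balls. By Lemma 1, $\mathrm{hol}(\rho)\le\mathrm{cor}(\rho)$, so it remains to construct the holes.

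*The tuples.* Put $m=\lfloor d/2\rfloor+1$ and $p=\lceil d/2\rceil$, so that $\mathbb R^d=\mathbb R^{m-1}\times\mathbb R^p$. Let $u_1,\dots,u_m\in\mathbb R^{m-1}$ be unit vectors forming a regular simplex. Put $\theta=(k+d-\frac12)/(d+1)$. Fix an integer $J\ge1$ and let $\epsilon\to0$.

For $1\le i\le p$, $0\le j\le J$ and $1\le a\le k$, create the tuple

$$t_{ija}=\big((1+\tfrac12\epsilon^2\beta)u_i,\ \epsilon mj\,e_i\big),\qquad \beta=-(m^2-m)j^2-\tfrac m4+\epsilon(a-\theta).$$

If $d$ is even, then $p=m-1$, and we add the tuples $t_a=\big((1+\frac14\epsilon^3(a-\theta))u_m,\,0\big)$ for $1\le a\le k$.

*The queries.* Fix $(j_1,\dots,j_p)\in\{0,\dots,J-1\}^p$. For $\zeta\in\mathbb R^p$ and $v\in\mathbb R^m$ with $\sum v_i=0$, define $q=(\epsilon^2y,\epsilon z)$ by

$$z_i=j_i+\tfrac12+\epsilon\zeta_i\quad(i\le p),\qquad 2\langle y,u_i\rangle=|z|^2-mz_i^2-\epsilon v_i\quad(i\le m).$$

Here $z_m=0$ for even $d$. The equations for $y$ have a unique solution because their right sides sum to zero. For bounded $(v,\zeta)$, expansion gives

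$$|q-t_{ija}|^2=1+\epsilon^2m\big((z_i-j)^2-\tfrac14\big)+\epsilon^3(v_i+a-\theta)+O(\epsilon^4),$$

$$|q-t_a|^2=1+\tfrac12\epsilon^3(2v_m+a-\theta)+O(\epsilon^4).$$

The error terms may depend on $J$ and $k$. So only $d+1$ groups of $k$ tuples can come within distance $1$ of $q$. These are the groups $(i,j_i)$, the groups $(i,j_i+1)$ and, for even $d$, the added group. Assign to them, respectively, the numbers

$$\theta-v_i-m\zeta_i,\qquad \theta-v_i+m\zeta_i,\qquad \theta-2v_m,$$

and list these numbers as $g_0,\dots,g_d$. In the limit, the $a$-th tuple of group $l$ is closer than $1$ if $a<g_l$, and farther than $1$ if $a>g_l$. The map $g\mapsto q$ is a homeomorphism from the hyperplane $\sum g_l=k+d-\frac12$ onto $\mathbb R^d$.

*The peaks.* Put $\gamma=1/(4d+4)$. For nonnegative integers $c_0,\dots,c_d$ with sum $k-1$, consider the simplex in this hyperplane given by $g_l\le c_l+1+\gamma$ for all $l$. The slacks of these inequalities sum to $\frac34$. Consequently $g_l>c_l+\frac14$ throughout the simplex, and different simplices are disjoint.

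At the center, $g_l=c_l+1-2\gamma$, so exactly $k-1$ tuples are within distance $1$. On the boundary, some $g_l$ equals $c_l+1+\gamma$, so at least $k$ tuples are at distance less than $1$. For small $\epsilon$, each simplex therefore contains a hole at all radii close to $1$.

Different choices of $(j_1,\dots,j_p)$ give disjoint peaks. We obtain $J^p\binom{k-1+d}{d}$ holes from $O(Jk)$ tuples. Take $J=\Theta(n/k)$. □

In the plane, the bound of [3] can thus be lowered by a factor $k$ and no more. For odd $d$ and fixed $k$, the number of holes can exceed $n^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil}$ by a factor of order $n$.

## 4 THE BORDER AT A TYPICAL RADIUS

### 4.1 Review: $k$-Levels

Consider $n$ points in $\mathbb R^d$, no $d+1$ on a hyperplane. A *lower $j$-facet* is a simplex spanned by $d$ of them whose hyperplane is non-vertical and has exactly $j$ points strictly below it. Let $\Lambda_d(n,k)$ be the maximum total number of lower $j$-facets with $k-d\le j\le k-1$. Dually, this is the maximum number of vertices of a $k$-level of $n$ hyperplanes.

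Estimating $\Lambda_d$ is the $k$-set problem. For $n\ge Ck$, it is known [6, 8, 16, 17] that

$$ne^{\Omega(\sqrt{\log k})}\lesssim\Lambda_2\lesssim nk^{1/3},\qquad \Lambda_3\lesssim nk^{3/2},\qquad \Lambda_d\lesssim n^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil}.$$

In § 5 we use the following result of Clarkson [5], in the form given by Welzl [18].

**Fact.** *Almost every vertical line meets at most $\binom{j+d-1}{d-1}$ lower $j$-facets.*

We also need a standard gluing argument.

**Lemma 3.** $\Lambda_d(n_1,k)+\Lambda_d(n_2,k)\le\Lambda_d(n_1+n_2,k)$.

*Proof.* Apply to each of two extremal sets the affine map

$$(y,z)\mapsto\big(a+\epsilon y,\ |a|^2+2\epsilon\langle a,y\rangle+\epsilon^2z\big),$$

with a different $a\in\mathbb R^{d-1}$ for each set. This map preserves the relation "below". As $\epsilon\to0$, the set converges to the point $(a,|a|^2)$ of the paraboloid, and its non-vertical hyperplanes converge to the tangent plane there. The other set eventually lies strictly above all of them. A small perturbation restores general position. □

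### 4.2 Reduction to Hyperplanes

As $\rho$ grows, corners travel along line segments. We bound the total length of these segments by cutting them with hyperplanes.

For a set $S$ of $d$ tuples, let $\ell_S$ be the line of points equidistant from $S$. Let $E_S^j$ be the set of $x\in\ell_S$ for which this distance is in $[1,2]$ and exactly $j$ tuples are strictly closer. It is a finite union of intervals.

Tile space by unit cubes. For a cube $Q$, let $\mathcal D_Q$ be the set of tuples within distance $2$ of $Q$. Coloring the cubes by their coordinates modulo $6$ makes these sets disjoint within each color. With Lemma 3, this gives

$$\sum_Q\Lambda_d(|\mathcal D_Q|,k)\le6^d\Lambda_d(n,k),\qquad \#\{Q:|\mathcal D_Q|\ge k\}\le 6^dn/k.\tag{1}$$

Let $\pi_i$ be the projection that deletes coordinate $i$.

**Lemma 4.** *Fix $Q$ and $i$, and map each $t\in\mathcal D_Q$ to $\hat t=(\pi_it,\ |\pi_it|^2+(t_i-c)^2)$. For all but finitely many $c$, no $d+1$ images lie on a hyperplane, and $S$ maps to a lower $j$-facet whenever $E_S^j\cap Q$ meets $\{x_i=c\}$.*

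*Proof.* For $x$ with $x_i=c$,

$$|x-t|^2-\rho^2=\hat t_d-\big(2\langle\pi_ix,\pi_it\rangle-|\pi_ix|^2+\rho^2\big).$$

So spheres centered in the slice correspond to non-vertical hyperplanes, and "inside" corresponds to "below".

Exclude the values of $c$ for which the slice contains a line $\ell_S$ or the circumcenter of $d+1$ tuples. Then no $d+1$ images lie on a non-vertical hyperplane. No $d+1$ lie on a vertical one, by general position. If $\ell_S$ meets the slice, it does so in one point, so $\pi_iS$ is affinely independent. Finally, a ball of radius at most $2$ centered in $Q$ contains only tuples of $\mathcal D_Q$. □

**Theorem 5.** *Every dataset satisfies $\overline{\mathrm{cor}}\le d\,6^d\Lambda_d(n,k)$. Some dataset satisfies $\mathrm{cor}(\rho)\ge\Lambda_d(n,k)$ for every $\rho\in[1,2]$.*

*Proof.* At a regular radius, a point on $d$ spheres and strictly inside exactly $j$ balls is a corner if and only if $k-d\le j\le k-1$. The distance to $S$ is 1-Lipschitz along $\ell_S$. Hence

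$$\int_1^2\mathrm{cor}(\rho)\,d\rho\le\sum_S\sum_{j=k-d}^{k-1}\mathrm{length}(E_S^j).$$

A segment is no longer than the sum of its projections on the $d$ axes. The part of the right side inside $Q$ is therefore at most $\sum_i\int N_i(c)\,dc$, where $N_i(c)$ counts the crossings with $\{x_i=c\}$ inside $Q$. Here $c$ ranges over an interval of length $1$, and $N_i(c)\le\Lambda_d(|\mathcal D_Q|,k)$ almost everywhere by Lemma 4. Summing with (1) proves the upper bound.

For the lower bound, shrink an extremal set for $\Lambda_d(n,k)$ to a tiny diameter. For each counted facet, take the ball of radius $\rho$ through its vertices whose center is below the facet. Once the diameter is small enough, the tuples strictly inside this ball are exactly those below the facet, for all $\rho\ge1$. Its center is a corner. □

Any progress on the $k$-set problem therefore improves the typical size of the border, and conversely. For $d=3$ and $k=1$, the average is $O(n)$, although the worst radius gives $\Theta(n^2)$.

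## 5 HOLES IN TWO AND THREE DIMENSIONS

### 5.1 An Upper Bound

Lemma 1 gives little weight to corners with narrow cones. In low dimensions, this lets us bypass the $k$-set problem.

**Theorem 6.** *For $d\in\{2,3\}$, every dataset satisfies $\overline{\mathrm{hol}}=O(nk^{d-2})$.*

*Proof.* For $x\in\ell_S$, let $h(x)$ be its distance from the hyperplane of $S$. Along $\ell_S$, the quantity $\rho^2-h^2$ is constant, so $|d\rho|\le h\,|dh|$ when $\rho\ge1$. By Lemma 1,

$$\overline{\mathrm{hol}}\le\sum_S\int_{E_S^{k-1}}\omega(x)h(x)\,dx.\tag{2}$$

Let $\mathrm{vol}(S)$ be the $(d-1)$-dimensional volume of the simplex spanned by $S$. We claim that

$$\omega(x)h(x)=O(\mathrm{vol}(S)).\tag{3}$$

For $d=2$, the cone has angle $2\arcsin(\mathrm{vol}(S)/2\rho)$ and $h\le2$, which gives (3).

For $d=3$, let $T$ be the triangle spanned by $S$, and let $s$ be the length of its longest side. The formula for a solid angle gives

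$$4\pi\,\omega h=\int_T\frac{h^2}{|y-x|^3}\,dy.$$

If $s\le\frac12$, then $|y-x|\ge\max(h,\frac12)$ on $T$, and the integral is at most $2\,\mathrm{vol}(S)$. Otherwise $T$ lies in a strip of width $2\,\mathrm{vol}(S)/s\le4\,\mathrm{vol}(S)$. Along any line in its plane, the integral is at most $\int_{\mathbb R}h^2(h^2+\lambda^2)^{-3/2}d\lambda=2$. So the total is at most $8\,\mathrm{vol}(S)$, and (3) follows.

Let $e\subset\ell_S$ be a segment with unit direction $\nu$. Its projection on axis $i$ has length $|e||\nu_i|$, and $\mathrm{vol}(\pi_iS)=\mathrm{vol}(S)|\nu_i|$. Since $\sum\nu_i^2=1$,

$$\sum_S\mathrm{length}(E_S^{k-1}\cap Q)\,\mathrm{vol}(S)=\sum_i\int\sum_{S}\mathrm{vol}(\pi_iS)\,dc.$$

The last sum is over the sets $S$ for which $E_S^{k-1}\cap Q$ meets $\{x_i=c\}$. By Lemma 4, their simplices $\pi_iS$ are the vertical projections of lower $(k-1)$-facets. They lie in a cube of side $5$, and by the Fact they cover almost every point at most $\binom{k+d-2}{d-1}$ times.

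Each cube $Q$ thus contributes $O(k^{d-1})$ to (2). Only cubes with $|\mathcal D_Q|\ge k$ contribute, and (1) completes the proof. □

For data in $[0,1]^d$ and $\rho_0\le1$, only $O(\rho_0^{-d})$ cubes contribute. For $d\le3$, the average number of holes is then also $O(k^{d-1}\rho_0^{-d})$, however large $n$ is.

### 5.2 Attaining the Bound at Every Radius

The next lemma turns peaks with well-spread heights into holes at all radii. We use it again in § 6.

**Lemma 7.** *Let $0<\delta\le\frac14$ and $\delta\le w\le1$, and let $I\subseteq[\frac12,2]$ be an interval of length $\tau>0$. Suppose that for every $\sigma\in I$, the dataset $\mathcal D$ has $N$ disjoint peaks of depth at least $\delta$ and height in $[\sigma,\sigma+w]$. Then some dataset with $O\big(|\mathcal D|\,w/(\delta\tau)\big)$ tuples has at least $N$ holes at every $\rho\in[1,2]$.*

*Proof.* Let $A$ consist of the multiples of $\tau/2$ in $(0,2]$. Let $B$ consist of the numbers $1+i\delta/8$ for integers $-16\le i\le16w/\delta$. For each $(a,b)\in A\times B$, take a copy of $\mathcal D$ scaled by $1/(ab)$, and place the copies far apart.

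Given $\rho$, choose $a\in A$ with $\sigma=a\rho\in I$. The numbers $b\sigma$ run across $[\sigma-\delta,\sigma+w-\delta/4]$ in steps of at most $\delta/4$. So for each of the $N$ peaks, of height $h$ say, some $b$ satisfies $h-\frac34\delta\le ab\rho\le h-\frac14\delta$. In copy $(a,b)$, that peak contains a hole at radius $\rho$. The margins are uniform in $\rho$, so they survive a small perturbation. □

**Theorem 8.** *For every $d\ge2$, some dataset has $\Omega(nk^{d-2})$ holes at every $\rho\in[1,2]$.*

*Proof.* It suffices to find $O(k)$ tuples that satisfy Lemma 7 with $N=\Omega(k^{d-1})$, $w=O(\delta)$ and $\tau=\Omega(1)$. We then apply the lemma to $\Theta(n/k)$ distant copies of them.

Let $u_0,\dots,u_d\in\mathbb R^d$ be unit vectors forming a regular simplex. If $k$ is bounded by a constant, take $k$ copies of each $u_l$. A small ball around the origin is a peak of height $1$ and constant depth, so $I=[\frac12,1]$ and $w=\frac12$ work.

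For large $k$, put $K=(k+d)/(d+1)$, and take the tuples $(a/K)u_l$ for integers $1\le a\le2K$. A sphere with center $x$ and radius $\rho>|x|$ meets the ray through $u_l$ at distance

$$g_l=\langle x,u_l\rangle+\sqrt{\rho^2-|x|^2+\langle x,u_l\rangle^2}$$

from the origin. At $(x,\rho)=(0,1)$ we have $dg_l=\langle dx,u_l\rangle+d\rho$. Hence there is a smooth local inverse $g\mapsto(x(g),\rho(g))$. On a small neighborhood $W$ of $(1,\dots,1)$ in the hyperplane $\sum g_l=d+1$, the map $g\mapsto x(g)$ is bi-Lipschitz.

*The peaks.* Let $g\in W$ have $Kg$ integral, and put $x=x(g)$. The sphere passes through the tuples $g_lu_l$. It has $\sum(Kg_l-1)=k-1$ tuples strictly inside. By convexity of the distance along each ray, these lie within $\rho(g)-1/(2K)$ of $x$, provided $W$ is small.

For every vector $\Delta$, some $l$ has $\langle\Delta,u_l\rangle\ge|\Delta|/d$. For small $W$, this gives $\langle\Delta,g_lu_l-x\rangle\ge|\Delta|/(2d)$, and so

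$$|x+\Delta-g_lu_l|^2\le\rho(g)^2-|\Delta|/d+|\Delta|^2.$$

For a small constant $c$, the balls of radius $c/K$ around the points $x(g)$ are therefore disjoint peaks of height $\rho(g)$ and depth $\Omega(1/K)$.

*Their heights.* For $x\neq0$ we have $\sum g_l<(d+1)\rho$, so $\rho(g)$ is not constant on $W$. Use $g_1,\dots,g_d$ as coordinates on $W$, and choose an axis-parallel segment whose ends have different values of $\rho$. By continuity, the end values of all nearby parallel segments lie on opposite sides of a fixed interval $I$, with a fixed margin.

Among these segments, $\Omega(K^{d-1})$ lie on lines of the lattice $K^{-1}\mathbb Z^d$. Along each of them, consecutive peaks differ in height by $O(1/K)$. So for every $\sigma\in I$, each supplies a peak with height in $[\sigma,\sigma+O(1/K)]$. □

## 6 HOLES IN HIGHER DIMENSIONS

In this section $k=1$. In high dimensions the average number of holes is no longer linear. Regular polygons in orthogonal planes produce many peaks, but these all have the same height. We must spread their heights over a long interval without destroying them.

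### 6.1 Spreading the Heights

A shallow peak disappears if the heights around it change too quickly. We avoid this by placing the peaks over a Cantor set, borrowing the idea of Whitney's function that is non-constant on a connected set of critical points [19].

**Lemma 9.** *Let $L\ge2$, $M=4^L$, $\alpha>0$ and $\tau=\alpha^2/(128L^2)$. Put $b_j=\tau j/M$. There are points $c_0,\dots,c_{M-1}\in[0,\alpha]^2$ such that, for $j\ne j'$,*

$$|c_j-c_{j'}|\ge\frac{\alpha}{4L\sqrt M},\qquad |b_j-b_{j'}|\le\tfrac12|c_j-c_{j'}|^2.$$

*Proof.* Identify the four base-4 digits with the points of $\{0,1\}^2$. Let $j$ have digits $j_1,\dots,j_L$, most significant first. Put $c_j=\alpha\sum_l\gamma^lj_l$, where $\gamma=\frac12(1-1/L)$. If $j$ and $j'$ first differ at position $l$, then

$$|c_j-c_{j'}|\ge\alpha\gamma^l\,\frac{1-2\gamma}{1-\gamma}\ge\frac{\alpha2^{-l}}{4L},\qquad |b_j-b_{j'}|\le\tau4^{1-l}.$$

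Both claims follow. □

### 6.2 The Construction

**Theorem 10.** *For $k=1$ and $d\ge9$, some dataset has $\Omega\big((n/\log^2n)^{\lceil d/2\rceil-3}\big)$ holes at every $\rho\in[1,2]$.*

*Proof.* Put $\mu=\lceil d/2\rceil-2$. Apply Lemma 9 with a small constant $\alpha$ and a large $L$. We first build a function $G$ on $(\mathbb R^2)^{\mu+1}$ with many local maxima, and then turn it into a distance function.

*Step 1: the function.* Let $\Psi(T)=2T-\mu T^2$ and $\psi_0=\Psi(\frac1{4\mu})$. For small $\alpha$, define $T_j\in[\frac1{8\mu},\frac1{2\mu}]$ and $g_j\in\mathbb R^2$ by

$$\Psi(T_j)=\psi_0+|c_j|^2-b_j,\qquad g_j=c_j/(1-\mu T_j).$$

Concavity of $\Psi$ and Lemma 9 give

$$2(1-\mu T_j)(T_{j'}-T_j)\ge\Psi(T_{j'})-\Psi(T_j)\ge2\langle c_j,c_{j'}-c_j\rangle+\tfrac12|c_{j'}-c_j|^2.$$

For large $L$, distinct points $c_j$ are at least $4/M$ apart. Hence

$$T_{j'}\ge T_j+\langle g_j,c_{j'}-c_j\rangle+|c_{j'}-c_j|/M.\tag{4}$$

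Let $v_1,v_2,v_3$ be unit vectors at mutual angles of $120^\circ$, and put

$$F(y)=\max_{j,l}\big(T_j+\langle g_j+v_l/M,\ y-c_j\rangle\big).$$

By (4), $F(c_j)=T_j$. Let $P$ be the norm whose unit ball is the regular $M$-gon with vertices $(\cos\frac{2\pi s}M,\sin\frac{2\pi s}M)$. For $x=(x_0,\dots,x_\mu)$, define

$$G(x)=|x|^2+\eta\langle x_1,e_1\rangle-2\max\{F(x_0),P(x_1),\dots,P(x_\mu)\},$$

where $\eta=\Theta(1/M)$ is chosen below.

*Step 2: the local maxima.* Choose an index $j$ and polygon vertices $\nu_1,\dots,\nu_\mu$. Put $x^*=(c_j,T_j\nu_1,\dots,T_j\nu_\mu)$. At $x^*$, all terms of the maximum equal $T_j$. Under a displacement $\Delta=(\Delta_0,\dots,\Delta_\mu)$, they increase by at least

$$D_0=\langle g_j,\Delta_0\rangle+\frac{|\Delta_0|}{2M},\qquad D_i=\langle\nu_i,\Delta_i\rangle+\tan\frac\pi M\,|\langle\nu_i^\perp,\Delta_i\rangle|\quad(i\ge1).$$

Let $D=\max_iD_i$. The weights $\lambda_0=1-\mu T_j$ and $\lambda_1=\dots=\lambda_\mu=T_j$ sum to $1$, and each is at least $1/(8\mu)$. By the choice of $g_j$,

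$$D-\langle x^*,\Delta\rangle=\sum_{i\ge0}\lambda_i(D-D_i)+\lambda_0\frac{|\Delta_0|}{2M}+\tan\frac\pi M\sum_{i\ge1}\lambda_i|\langle\nu_i^\perp,\Delta_i\rangle|.$$

All terms on the right are nonnegative. Up to constants, their sum bounds $|\Delta_0|/M$, each $|\langle\nu_i^\perp,\Delta_i\rangle|/M$, and each $|D_i-D_0|$. The remaining components of $\Delta$ satisfy

$$|\langle\nu_i,\Delta_i\rangle|\le|D_i-D_0|+O\big(|\Delta_0|+|\langle\nu_i^\perp,\Delta_i\rangle|\big).$$

Thus $D-\langle x^*,\Delta\rangle\ge\kappa|\Delta|/M$ for a constant $\kappa>0$. With $\eta=\kappa/M$, we obtain

$$G(x^*+\Delta)\le G(x^*)-\kappa|\Delta|/M+|\Delta|^2.\tag{5}$$

The points $x^*$ are $\Omega(1/M)$ apart. Surround them by disjoint balls $Z$ of radius $\kappa'/M$, for a small constant $\kappa'\le\kappa/2$. By (5), $G\le G(x^*)$ on $Z$, and $G\le G(x^*)-\Omega(M^{-2})$ on $\partial Z$.

*Step 3: their values.* Substitution gives

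$$G(x^*)+\psi_0=\tau j/M+\eta T_j\langle\nu_1,e_1\rangle.$$

Given $\sigma\in[0,\tau]$, choose $j$ with $|\tau j/M-\sigma|\le\tau/M$. For large $L$, this error is less than $\eta T_j$. As $\nu_1$ goes around the polygon, the last term runs across $[-\eta T_j,\eta T_j]$ in steps of $O(M^{-2})$. So some $\nu_1$ puts $G(x^*)+\psi_0$ in $[\sigma,\sigma+O(M^{-2})]$. The vertices $\nu_2,\dots,\nu_\mu$ remain free, giving $M^{\mu-1}$ such points.

*Step 4: the dataset.* The maximum in $G$ is a maximum of $O(M)$ affine functions with bounded coefficients. Completing squares gives $G(x)=\min_t(|x-t|^2+\beta_t)$ for $O(M)$ points $t$ and bounded numbers $\beta_t$.

Let $d'=d-2\mu-2\in\{1,2\}$. For a large constant $R$, put $h_t=\sqrt{(R^2+\beta_t)/d'}\ge1$. Take as tuples all points $(t,s)$ with $s\in\{\pm h_t\}^{d'}$. For $z\in[-1,1]^{d'}$ we have $(h_t-|z_i|)^2\le h_t^2-|z_i|$. Therefore

$$r_1(x,z)^2\le R^2+G(x)-\|z\|_1,$$

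with equality at $z=0$. So $Z\times[-1,1]^{d'}$ is a peak of height $\sqrt{R^2+G(x^*)}$ and depth $\Omega(M^{-2})$.

After scaling by $1/R$, Step 3 supplies the hypothesis of Lemma 7, with $N=M^{\mu-1}$, with $\delta,w=\Theta(M^{-2})$, and with an interval of length $\Theta(L^{-2})$. The resulting dataset has $O(ML^2)$ tuples. Take $M=\Theta(n/\log^2n)$. □

### 6.3 An Upper Bound

The exponent in Theorem 10 cannot be raised by more than two.

**Theorem 11.** *For $k=1$ and $d\ge3$, every dataset satisfies $\overline{\mathrm{hol}}=O(n^{\lceil d/2\rceil-1})$.*

*Proof.* Fix $\rho\in[1,2]$. A hole on which $r_1$ reaches $3$ contains an open unit ball lying within distance $4$ of a tuple. By volume, there are $O(n)$ such holes.

On any other hole, $r_1$ attains its maximum at a Voronoi vertex of height less than $3$. Indeed, a point with at most $d$ nearest tuples can move away from all of them. Order the vertices by height, breaking ties arbitrarily, and charge each of these holes to its highest vertex. Let $\delta_x$ be the measure of the radii in $[1,2]$ at which $x$ is charged.

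Suppose $x'$ is higher than $x$. Every point $q$ of the segment $xx'$ and every tuple $t$ satisfy

$$|q-t|^2\ge r_1(x)^2-|x-x'|^2/4.$$

So $x$ can be charged only when $r_1(x)^2-|x-x'|^2/4\le\rho^2<r_1(x)^2$. It follows that $\delta_x\le|x-x'|^2$.

The vertices with $\delta_x\ge\delta$ are thus $\sqrt\delta$-separated. Within a unit cube, the $i$-th largest $\delta_x$ is therefore $O(i^{-2/d})$. If $n_Q$ tuples lie within distance $3$ of a cube $Q$, then $Q$ has $O(n_Q^{\lceil d/2\rceil})$ charged vertices. They contribute

$$O\big(n_Q^{\lceil d/2\rceil(1-2/d)}\big)=O\big(n_Q^{\lceil d/2\rceil-1}\big).$$

Since $\sum_Qn_Q=O(n)$, the theorem follows. □

## 7 RELATED WORK

Coverage for continuous attributes and the question of its output complexity come from [3]. The upper bound in Theorem 2 is due to Clarkson and Shor [6] and Sharir [15]. For $k=1$, Brönnimann and Devillers [4] give a union of unit balls in $\mathbb R^3$ with quadratic complexity, and Edelsbrunner and Pach [11] obtain $\Theta(n^{\lceil d/2\rceil})$ holes in every dimension.

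Our placement of short arcs around a simplex in § 3 follows the idea of [11] for odd dimensions. The orthogonal polygons of § 6 are Lenz's classical configuration, which [11] uses in even dimensions. In the plane, producing order $k^2$ components from crossing strips is folklore. What Theorem 2 adds is the joint dependence on $n$ and $k$ in higher dimensions.

The closest work on varying the radius is by Edelsbrunner, Kahle, and Kanazawa [10], who bound the number of holes that survive a whole interval of radii. Their result does not bound the number present at a typical radius, and Theorem 10 shows that the two can differ by a large polynomial factor. The packing argument of Theorem 11 is in the spirit of the total persistence bounds of [7].

Agarwal et al. [1, 2] study unions of objects with individually random sizes, whereas our balls share one radius. Reani and Bobrowski [14] study $k$-fold coverage for random data, whereas our data are arbitrary. Simplices whose circumspheres enclose a fixed number of points, which underlie Theorem 6, are also studied in [9]. A recent preprint [13] reports a power saving over Dey's bound for halving lines, which we do not use. We know of no earlier statement of the bounds in §§ 4–6.

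## 8 EXTENSIONS AND FUTURE WORK

**The exponent in high dimensions:** Theorems 10 and 11 leave a gap of two in the exponent. For $k=1$, the maximum average number of holes is linear when $d\le4$ and superlinear when $d\ge9$. We have not determined where the transition occurs.

**Large thresholds:** Theorem 6 uses $d\le3$ only in (3), which fails for long, thin simplices when $d\ge4$. The dependence on $k$ in those dimensions remains open.

**Construction time:** Our bounds concern the size of the output. We do not know whether the planar region can be built in time close to $\Lambda_2(n,k)$ on average over the radius.

## 9 CONCLUSION

At the worst radius, the uncovered region can have as many components as the standard bound on its corners allows. Averaging over the radius reduces the maximum number of corners to the size of a $k$-level. In two and three dimensions, it also makes the number of holes linear in $n$. From dimension nine onward, a single dataset can have far more than linearly many holes at every radius in a range.
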